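# Self-Checking Pooling Designs: Locating Mis-specified Groups without a Sparsity Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $p$ samples with unknown real loads, non-adaptive group testing measures the total load in each of $n<p$ pools. Some pools may be mixed from the wrong samples. Existing methods find these pools by fitting a sparse load vector, so they give no guarantee when many samples are defective. We ask how many additional pools must be tested so that $r$ wrong pools can be located whatever the loads are. For a Bernoulli($\theta$) pooling matrix and noiseless measurements, we show under mild growth conditions that the answer is
$$(1+o(1))\left[r\log_2\frac nr+\frac{r+1}{2}\log_2\frac{\theta n}{r}\right].$$
For fixed $\theta$ and growing $r$, this is $3/2$ times the number of bits needed to name the wrong pools. Our construction is randomized, applies to every pooling matrix, and tolerates errors in the additional pools. It comes within any fixed factor $1+\epsilon$ of the bound with a polynomial-time decoder. The lower bound holds for every choice of additional pools and every decoder, even if each wrong pool has only one wrong membership. We also show that schemes which never fail need strictly more pools when $r\ge2$. Under Gaussian noise, we determine the smallest locatable error up to logarithmic factors.

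## I. Introduction

Group testing, which goes back to Dorfman [3], saves tests by measuring mixtures instead of individual samples. In its quantitative form, sample $j$ carries a real load $\beta_j^*$, such as a viral load, and is defective if $\beta_j^*\neq0$. A binary $n\times p$ pooling matrix $B$ records which samples belong to which pool, and the tests return $B\beta^*$ up to noise.

If the laboratory actually mixes according to an unknown matrix $\hat B$, the results are shifted by $\delta^*=(\hat B-B)\beta^*$. Banerjee, Srivastava, Saunderson and Rajwade [1] call the wrong entries of $\hat B$ *bit-flips*, and the non-zero entries of $\delta^*$ effective *model mismatch errors* (MMEs). One of their two aims is to identify the pools that contain MMEs.

**Problem Motivation:** In a regression with more observations than unknowns, outliers are found from the residuals, whose law does not depend on the coefficients. As noted in [1], this tool is generally unavailable when $n<p$. The test proposed there goes through a sparse estimate of $\beta^*$. It is analysed for $n\gg((s+r)\log p)^2$, where $s$ samples are defective and $r$ pools are wrong.

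Some assumption on the loads is unavoidable if $B$ has rank $n$, because every vector of results is then explained by some real load vector with no MME. When no sparse vector fits the data, the laboratory may be unable to tell a rise in prevalence from faulty pipetting.

The design in [1] suggests a way out. To centre the matrix, each pool is tested along with its complement and the two results are subtracted. Their sum, which is not used there, equals the total load for every pair. An error in one pool of a pair therefore shows up in the sums, however many samples are defective. But this check doubles the number of tests, and it does not say which pool of the pair is wrong. This leads to our question:

*How many pools must be added to a given design so that the wrong pools can be located for every load vector?*

**Related Work:** The sequel [2] to [1] corrects the flagged rows of $B$, again from a sparse estimate of $\beta^*$. Sparsity is also essential to the robust Lasso [4] and to the treatment of uncertain pooling matrices in [5]. Balding and Torney [6] study error detection for Boolean tests. Yi et al. [7] correct errors in quantitative tests and allow dense loads, in a framework that permits more tests than samples. We are not aware of an earlier determination of the cost of locating wrong pools for all loads when $n<p$.

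**Error Correction over the Reals:** Checksums for real matrix computations go back to Huang and Abraham [8]; see also Roth's analog codes [9]. If arbitrary mixing proportions were allowed, $r+1$ generic error-free checks would determine any fixed $r$-sparse error [10]. Our difficulty is that each added pool must be a subset of the samples.

The closest work is Roth's coding for dot-product engines [11]. It restricts the matrix to a small alphabet and stores check symbols digit by digit, as Berger codes do [12]. We use the same device. The inputs in [11] are integers, however, so checks can be taken modulo a prime. Real loads rule this out, and our lower bound quantifies the resulting cost.

That bound is of Littlewood–Offord type. Its antecedents are the inequalities of Sárközy and Szemerédi [13] and Halász [14], and the study of vectors in general position by Griggs and Rote [15]. For fixed $r$, our anti-concentration estimates belong to this circle of results. Here we need a version that is uniform in $r$ and uses only the entropy of a short random sum.

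**Overview of contributions:** For a matrix with at most $d$ ones per column, put
$$m^*(n,r,d)\triangleq r\log_2\frac nr+\frac{r+1}{2}\log_2\frac dr. \tag{1}$$
Theorem 1 shows that about $m^*$ additional pools suffice for every such matrix. Theorem 2 shows that this is optimal for Bernoulli matrices, including the leading constant. Theorem 3 bounds the cost of schemes that never fail. Theorem 4 gives a finite-sample test for wrong pools under Gaussian noise. None of these results restricts the number of defective samples.

**Notations:** We write $[n]=\{1,\dots,n\}$, $B_j$ for the $j$th column of $B$, and $e_i$ for the $i$th unit vector. The number of non-zero entries of $x$ is $\|x\|_0$. For a matrix $H$, $H_I$ consists of the columns indexed by $I$. Logarithms without a base are natural, and $\mathrm{Ent}$ is Shannon entropy in nats. Throughout, $M\triangleq n/r$ and $L\triangleq\log M$. Limits are taken as $n\to\infty$, and $p,r,d,\theta$ may depend on $n$.

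**Organization of the paper:** Sec. II defines the problem. Sec. III gives the construction and the main results, and Sec. IV concludes. The proofs are in the appendices.

## II. Problem Formulation

### A. Measurement Model with Check Pools

In addition to the $n$ original pools, we test $m$ *check pools*, specified by a matrix $C\in\{0,1\}^{m\times p}$. All pools are chosen before any result is seen. The results are
$$z=B\beta^*+\delta^*+\eta,\qquad z'=C\beta^*+\delta'+\eta'. \tag{2}$$
The load vector $\beta^*\in\mathbb R^p$ is arbitrary. The MME vectors satisfy $\|\delta^*\|_0\le r$ and $\|\delta'\|_0\le r$, so check pools may also be wrong. The noise vectors have independent $\mathcal N(0,\sigma^2)$ entries. We take $\sigma=0$ except in Theorem 4.

### B. Self-Checking Schemes

A *scheme* for $B$ consists of a random matrix $C$ and a measurable decoder. The decoder sees $z$ and $z'$, and knows $B$ and all random choices. As in [1], the pair $(\beta^*,\delta^*)$ is fixed independently of the random design.

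**Definition 1.** A scheme is *$(r,\epsilon)$-self-checking* if the following holds for every $\beta^*$ and every $\delta^*$ with $\|\delta^*\|_0\le r$. With probability at least $1-\epsilon$, the decoder returns $\delta^*$ for all $\delta'$ with $\|\delta'\|_0\le r$. The scheme is *zero-error* if it is deterministic and $\epsilon=0$. $\blacksquare$

Knowing $\delta^*$ gives the correct results $B\beta^*=z-\delta^*$. Any estimator designed for an error-free $B$ can then be applied.

## III. Self-Checking Pooling Designs

### A. Turning an Integer Check into Pools

Let $a\in\mathbb Z^n$ be a row vector with $|aB_j|\le y$ for all $j$, where $y\ge1$. Put $\ell=\lceil\log_2y\rceil+2$ and $\omega=(1,2,\dots,2^{\ell-2},-2^{\ell-1})$, so that $\|\omega\|_2\le8y$.

Each integer $aB_j$ equals $\omega c_j$ for a unique $c_j\in\{0,1\}^\ell$. The columns $c_j$ define $\ell$ pools, which we call the *digit pools* of $a$. Their results $z'_a$ satisfy
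$$az-\omega z'_a=a(\delta^*+\eta)-\omega(\delta'_a+\eta'_a). \tag{3}$$
The loads cancel exactly.

For example, let $n=400$ and take the rows $(1,\dots,1)$ and $(1,2,\dots,400)$. No sign digit is needed, so they use $9$ and $17$ pools, for any $B$ and $p$. An error $v$ in pool $i$ produces the two values $v$ and $iv$ in (3). An error in a check pool makes only one of the values non-zero. Thus $26$ check pools handle one error anywhere.

### B. A Scheme for Every Pooling Matrix

Our scheme applies Alg. 1 in several independent rounds, starting from $\hat\delta=0$. The first round removes almost all errors. Smaller rounds then remove the rest, as in the sparse recovery method of [16].

---

**Algorithm 1:** One round with parameters $(t,k,\zeta)$

*Design:*

1. Assign each original pool to one of $k$ buckets, independently and uniformly.
2. Put $Q=\lceil(n/k)^{(t+\zeta)/(t+1)}\rceil$. Give each pool $i$ an independent uniform label $h_i\in\{-Q,\dots,Q\}^{t+1}$.
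3. For each bucket $A$, the map $x\mapsto\sum_{i\in A}x_ih_i$ has $t+1$ integer rows. Add their digit pools, with $y=10Q\sqrt{1+d/k}\,\log p$. Declare failure if this range is exceeded.

*Decoding:*

4. For each bucket $A$, use (3) to compute $\sum_{i\in A}(\delta_i^*-\hat\delta_i)h_i$.
5. Find a sparsest vector $x$ supported on $A$ for which $\sum_{i\in A}x_ih_i$ has this value, searching only over $\|x\|_0\le t$. Add it to $\hat\delta$. If there is none, do nothing.

---

**Theorem 1 (Sufficient Number of Check Pools).** *Suppose that $r\le d\le n\le p$, $n/r\to\infty$ and $\log\log p=o(\log(n/r))$. Fix $\epsilon>0$. For large $n$, every $B\in\{0,1\}^{n\times p}$ with at most $d$ ones per column has an $(r,\epsilon)$-self-checking scheme with*
$$m\le(1+\epsilon)\,m^*(n,r,d).$$
*The decoder uses $n^{O_\epsilon(1)}$ arithmetic operations and comparisons.* $\blacksquare$

**Remarks on Theorem 1:**

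1. To first order, the number of check pools does not depend on $p$, and it is $o(n)$.
2. The two terms in (1) have different sources. The labels must be large enough to distinguish about $\binom nr$ error patterns, which gives the first term. Each of about $r+1$ checks adds up about $d/r$ signed labels. This enlarges its range by a factor $\sqrt{d/r}$ and gives the second term.
3. Protecting the check pools themselves costs only an arbitrarily small fraction of $m^*$ (Lemma 3).

### C. Optimality for Bernoulli Pooling Matrices

**Theorem 2 (Necessary Number of Check Pools).** *Let $B$ have independent Bernoulli($\theta$) entries with $\theta\le1/2$. Suppose that $n/r\to\infty$, $p/n\to\infty$ and $\theta n\ge r\log^5(n/r)$. With probability $1-o(1)$ over $B$, every $(r,\epsilon)$-self-checking scheme has*
$$m\ge(1-2\epsilon-o(1))\,m^*(n,r,\theta n).$$
*This remains true if the decoder only has to name the wrong pools, and only in the following case: all loads are positive, all check pools are correct, and $\hat B$ differs from $B$ in exactly one entry in each of $r$ rows.* $\blacksquare$

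**Corollary 1 (Three-Halves Law).** *Assume the conditions of Theorem 2 and $\log\log p=o(\log(n/r))$. The least number of check pools for which the failure probability can tend to zero is $(1+o(1))\,m^*(n,r,\theta n)$. For fixed $\theta$, this equals*
$$(1+o(1))\,\frac{3r+1}{2}\log_2\frac nr. \qquad\blacksquare$$

**Remarks on Theorem 2:**

1. The conditions of the corollary hold, for instance, when $\theta$ is fixed, $r\le n^{0.99}$ and $n\log n\le p\le n^{100}$.
2. For fixed $\theta$ and $r\to\infty$, the optimum is asymptotic to $\frac32\log_2\binom nr$. A random binary linear code locates $r$ flipped bits with about $\log_2\binom nr$ parity checks. Real loads therefore cost 50% more.
3. The check pools may depend on $B$ in any way. In particular, they need not be digit pools.
4. The bound also applies with noise, since a noiseless observer can add noise to the data.

### D. Zero-Error Schemes

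**Theorem 3 (Zero-Error Bounds).**

*(1) Under the conditions of Theorem 1, every $B$ with at most $d$ ones per column has a zero-error scheme with*
$$m\le(1+o(1))\big[(2r-1)\log_2n+r\log_2d\big].$$

*(2) Under the conditions of Theorem 2, with probability $1-o(1)$ over $B$, every zero-error scheme has*
$$m\ge(1-o(1))\Big[r\log_2\frac nr+r\log_2\frac{\theta n}{r}\Big].\qquad\blacksquare$$

**Remarks on Theorem 3:**

1. For fixed $\theta$ and $r$, the zero-error optimum lies between $2r\log_2n$ and $(3r-1)\log_2n$, to first order.
2. For $r=1$ these bounds agree, and randomization does not help. For $r\ge2$ it does help, because $2r>(3r+1)/2$. We do not determine the zero-error constant for $r\ge2$.

### E. Testing for MMEs in the Presence of Noise

The decoder of Theorem 1 relies on exact arithmetic. With more check pools, identity (3) can be combined with the CountSketch estimator [17] to handle noise.

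**Theorem 4 (Noisy Measurements).** *There is an absolute constant $K$ for which the following hold.*

*(1) Let $3\le n\le p$ and $Kr\log^2p\le m\le n$. Every $B$ has a scheme with at most $m$ check pools and the following property. Fix any $\beta^*$, any $\delta^*$ with $\|\delta^*\|_0\le r$, and any set of at most $r$ check pools. Let $\delta'$ be arbitrary on that set and zero elsewhere. Then, with probability at least $1-4/n$,*
$$\|\hat\delta-\delta^*\|_\infty\le\Delta\triangleq K\sigma\sqrt{n/m}\,\log^2p.$$

*(2) Suppose that $B$ has rank $n$. For every scheme with $m\ge1$ check pools there is a pool $i$ with the following property. Any test of $\delta^*=0$ against $\delta^*=\sigma\sqrt{n/m}\,e_i$ has error probabilities, each maximized over the loads, that sum to at least $1/2$.* $\blacksquare$

**Remarks on Theorem 4:**

1. Flag pool $i$ when $|\hat\delta_i|>\Delta$. With probability at least $1-4/n$, no correct pool is flagged and every MME larger than $2\Delta$ in magnitude is found.
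2. Taking $m=n$ uses as many tests as the complementary design of [1]. MMEs of size $O(\sigma\log^2p)$ are then located even if every sample is defective and $r$ is of order $n/\log^2p$.

## IV. Conclusion

Mis-specified pools can be located without estimating the loads and without any bound on prevalence. For Bernoulli designs, we have determined the number of additional pools that this takes, including the leading constant. The sharp result is asymptotic and noiseless, and we have not studied its behaviour numerically.

Several questions remain open:

1. What is the zero-error constant for $r\ge2$?
2. Lemma 3, applied to $B$ itself, corrects a constant fraction of wrong pools with $O(n)$ check pools. What is the exact trade-off in that regime?
3. Can the logarithmic gap in Theorem 4 be closed?
4. How much can be saved by designing $B$ and $C$ together? Theorem 2 concerns only Bernoulli $B$.

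## Appendix A: Overview of Proofs

Appendix B analyses one round of Alg. 1, protects the check pools, and proves Theorem 1.

Appendix C proves Theorem 2. Any set of check pools induces a linear map $H$ on error vectors, whose kernel consists of the errors that a change of loads can imitate. We show three things about this map:

- If there are few check pools, then $Hx$ has a large atom for a Bernoulli vector $x$ (Lemma 5).
- A successful decoder forces $H$ to have large rank and to separate most error patterns.
- These two properties force all atoms to be small (Lemma 4).

Appendix D proves Theorems 3 and 4. Appendix E contains two cited results and an elementary lemma.

## Appendix B: Proofs of Lemmas and Theorem on the Construction

**Lemma 1.** *Let $B$ have at most $d$ ones per column, with $p\ge3$. Let the entries of $a$ be independent, symmetric, bounded by $Q$, and each non-zero with probability at most $1/k$. With probability at least $1-2p^{-6}$, we have $|aB_j|\le y\triangleq10Q\sqrt{1+d/k}\,\log p$ for all $j$.*

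**Proof.** The sum $aB_j$ has variance at most $Q^2d/k$. Bernstein's inequality gives
$$P(|aB_j|>y)\le2\exp\Big(-\min\Big\{\frac{ky^2}{4Q^2d},\frac{3y}{4Q}\Big\}\Big)\le2p^{-7}.$$
Take a union bound over $j$. $\blacksquare$

**Lemma 2.** *Let $t\ge1$, $k\le n/2$ and $0<\zeta\le1$. One round of Alg. 1 uses at most*
$$k\Big[(t+\zeta)\log_2\frac nk+\frac{t+1}2\log_2\Big(1+\frac dk\Big)+O(t\log\log p)\Big] \tag{4}$$
*pools. Suppose that $x=\delta^*-\hat\delta$ is fixed before the round, that $\|x\|_0\le u$ for an integer $u\ge1$, and that the sums in Step 4 are exact. Then the residual $x'$ after the round satisfies*
$$\mathbb E\|x'\|_0\le2u\,P\big(\mathrm{Bin}(u-1,1/k)\ge t\big)+O_{t,\zeta}\big(u\,(k/n)^{\zeta/2}\big). \tag{5}$$

**Proof.** There are $k(t+1)$ rows, each with at most $\log_2y+3$ digit pools. This gives (4).

Let $S$ be the support of $x$. A bucket disjoint from $S$ is left unchanged. A bucket containing $v>t$ elements of $S$ contributes at most $v+t\le2v$ to $\|x'\|_0$. Such buckets give the first term of (5).

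Now let a bucket $A$ contain between $1$ and $t$ elements of $S$, and suppose that it is decoded wrongly. It contributes at most $2t$. Let $S'$ be the support of the decoded vector, so $|S'|\le|S\cap A|$. We cannot have $S'=S\cap A$, because the labels on this set would then be dependent and a sparser solution would exist. Hence there is $i\in(S\cap A)\setminus S'$, and
$$\sum_{l\in S\cap A}x_lh_l\in U\triangleq\mathrm{span}\{h_l:l\in S'\}. \tag{6}$$

Fix the buckets, $i$ and $S'$, and condition on all labels except $h_i$. Since $x_i\ne0$, the values of $h_i$ satisfying (6) lie in a translate of $U$. Subtracting one of them from the others shows that there are at most $|U\cap\{-2Q,\dots,2Q\}^{t+1}|$ such values. So (6) has probability at most $2^{t+1}P(h'\in U)$, where $h'$ is independent and uniform on the larger box.

Form a square matrix of order $t+1$ from $h'$, the labels in $S'$, and further independent labels if needed. It is singular when $h'\in U$. By Lemma 6, this has probability $O_t(Q^{-(t+1)}\log Q)$.

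For each $i$ there are at most $|A|^t$ choices of $S'$. The bucket containing $i$ has $\mathbb E|A|^t=O_t((n/k)^t)$. Since $Q^{t+1}\ge(n/k)^{t+\zeta}$, summing over $i\in S$ gives the second term of (5). $\blacksquare$

The next lemma adapts Spielman's recursive code [18], with a real-valued update rule in the style of Xu and Hassibi [19].

**Lemma 3.** *For every $\zeta\in(0,1)$ there is $\gamma>0$ with the following property. To any binary matrix $X$ with $N_0$ rows, one can add at most $\zeta N_0$ pools so that $X\beta^*$ is computable in polynomial time whenever at most $\gamma N_0$ of all the results are wrong.*

**Proof.** *Step 1: Sparse checks.* Let $\kappa\le1/2$ be a power of two. Choose a power of two $b$ with $16\lceil\log_2(b+1)\rceil/b\le\kappa$, and put $\alpha=\alpha_\kappa=2^{-22}b^{-2}$. For a power of two $N\ge b$, take $16$ independent uniform partitions of $[N]$ into blocks of size $b$.

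Given a set $S$ of size $u\le\alpha N$, reveal one at a time the $16u$ blocks containing its elements. Each repeats an earlier block with conditional probability at most $2ub/N$. So some set of size $u$ meets fewer than $14u$ blocks with probability at most
$$\binom Nu2^{16u}(2ub/N)^{2u}\le(2^{20}b^2u/N)^u\le4^{-u}.$$
These bounds sum to less than one. Fix partitions for which every $S$ with $|S|\le\alpha N$ meets at least $14|S|$ blocks. At least $12|S|$ blocks then meet $S$ in exactly one element.

For a binary matrix $X$ with $N$ rows, let $\mathrm{chk}_\kappa(X)$ consist of the binary digits of the sum of the rows in each block, padded with empty pools to $\kappa N$ rows. Its results give a *target* for the sum of $X\beta^*$ over each block. One wrong result spoils at most one target.

*Step 2: Error reduction.* Suppose that $e$ results of $X$ and $f$ results of $\mathrm{chk}_\kappa(X)$ are wrong, where $e,f\le\alpha N/4$. We claim that we can compute a vector differing from $X\beta^*$ in at most $f/4$ entries. We may assume $\alpha N\ge4$, since otherwise $e=f=0$.

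Start from the results of $X$. Call a block *violated* if its current sum differs from its target. While some change to a single entry reduces the number of violated blocks, make that change. Only $16$ values need to be tried for each entry. The number of violated blocks is always at most $16e+f$, which also bounds the number of steps.

Let $S$ be the current set of wrong entries. If $|S|\le\alpha N$, at least $12|S|-f$ blocks have a correct target and meet $S$ exactly once. All of them are violated. Hence
$$|S|\le(16e+2f)/12\le3\alpha N/8.$$
Since $|S|$ changes by at most one per step, it never exceeds $\alpha N$.

If $|S|>f/4$, there are more than $8|S|$ such blocks. Some element of $S$ then lies in at least nine of them. Correcting it repairs at least nine blocks and breaks at most seven. So the procedure stops only when $|S|\le f/4$.

*Step 3: Recursion.* Take $\kappa=1/2$. For $X$ with $N$ rows, $N$ a power of two, we define a matrix $\mathrm{Enc}(X)$ with $4N$ rows that yields $X\beta^*$ under $\alpha N/4$ errors. If $\alpha N<4$, pad $X$ with empty pools. Otherwise let
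$$Y=\mathrm{Enc}(\mathrm{chk}_{1/2}X),\qquad\mathrm{Enc}(X)=(X,\ Y,\ \mathrm{chk}_{1/2}Y).$$
The three parts have $N$, $2N$ and $N$ rows. Step 2 reduces the errors in $Y$ to at most $\alpha N/16$. By induction we obtain the exact results of $\mathrm{chk}_{1/2}X$. Step 2 with $f=0$ then gives $X\beta^*$.

*Step 4: High rate.* Choose a power of two $\kappa\le\zeta/8$, and put $\gamma=\min\{\alpha_\kappa,\kappa\alpha_{1/2}\}/4$. If $\gamma N_0<1$, nothing needs to be added. Otherwise pad $X$ with untested empty rows to a power of two $N<2N_0$, and add the $4\kappa N\le\zeta N_0$ pools of $\mathrm{Enc}(\mathrm{chk}_\kappa X)$. Decode these by Step 3, and then apply Step 2 with $f=0$. $\blacksquare$

### Proof of Theorem 1

Fix a small $\zeta>0$, and put $t_0=\lceil9\zeta^{-5}\rceil$ and $m^*=m^*(n,r,d)$. We have $m^*\ge r\log_2M$, so both $r$ and $r\log\log p$ are $o(m^*)$. First suppose that the check pools are correct.

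*Case $r\le t_0/\zeta$.* Use one round with parameters $(r,1,\zeta)$. The first term of (5) vanishes and the second is $o(1)$. By (4), the round uses at most $(1+\zeta+o(1))m^*$ pools.

*Case $r>t_0/\zeta$.* The first round has parameters $(t_0,k,\zeta)$, where
$$k=\lceil(1+\zeta)r/t_0\rceil\le(1+2\zeta)r/t_0.$$
Since $n/k\le t_0M$ and $1+d/k\le2t_0d/r$, it uses at most $(1+O(\zeta)+o(1))m^*$ pools.

The binomial variable in (5) has mean at most $t_0/(1+\zeta)$. By Chebyshev's inequality, it reaches $t_0$ with probability at most $4/(\zeta^2t_0)$. The expected number of remaining errors is therefore at most $\zeta^3r$ for large $n$. With probability at least $1-\zeta$, at most $\zeta^2r$ errors remain.

For $l=0,1,\dots$, put
$$u_l=\zeta^2r8^{-l},\qquad k_l=\lceil\zeta r2^{-l}\rceil.$$
While $u_l\ge1$, use a fresh round with parameters $(1,k_l,1)$. Suppose that at most $u_l$ errors enter this round. By (5) and Markov's inequality, more than $u_{l+1}$ leave it with probability at most
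$$16\zeta4^{-l}+O\big(\sqrt{k_l/n}\big).$$
These probabilities sum to at most $22\zeta+o(1)$. If none of the events occurs, fewer than one error remains, so $\hat\delta=\delta^*$. For large $n$, the number of pools in these later rounds is
$$\sum_lO\big(k_l[\log(n/k_l)+\log\log p]\big)=O\big(\zeta r[\log(M/\zeta)+\log\log p]\big)=O(\zeta m^*).$$

In both cases there are $O(n)$ integer rows. By Lemma 1, all their ranges are respected with probability $1-o(1)$.

Finally, pad the check matrix to at least $m^*$ rows if necessary, and apply Lemma 3 to it. Since $\gamma m^*\ge r$ for large $n$, its exact results can be recovered for every admissible $\delta'$. In total we use $(1+O(\zeta))m^*$ pools, and the failure probability is $O(\zeta)$. Take $\zeta$ to be a small multiple of $\epsilon$. Step 5 of Alg. 1 tries $n^{O_\epsilon(1)}$ supports, so the decoder runs in polynomial time. $\blacksquare$

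## Appendix C: Proofs of Lemmas and Theorem on the Lower Bound

For an integer matrix $H$ with columns $h_1,\dots,h_n$, define
$$\rho(H)\triangleq\max_uP(Hx=u),$$
where $x$ has independent Bernoulli($\theta$) entries.

**Lemma 4 (Entropy plus Rank).** *Let $M$ exceed an absolute constant, let $L^5/M\le\theta\le1/2$, and suppose that $\rho(H)\ge e^{-3rL}$. There is a set $I\subseteq[n]$ with $|I|\ge(1-12/L^3)n$ such that, for all signs $\chi_i\in\{\pm1\}$,*
$$\log\frac1{\rho(H)}\ge\mathrm{Ent}\Big(\sum_{i\in E}\chi_ih_i\Big)+\frac{\operatorname{rank}H_I}{2}\log\frac{\theta M}{4L^4}-O(r).$$
*Here $E$ is a uniformly random $r$-subset of $[n]$, and the implied constant is absolute.*

The Fourier representation below follows Halász [14]. The integration by parts in Step 2 is the one used by Mermin [20] for classical spin systems.

**Proof.** *Step 1: A free energy.* Let $\xi$ be uniform on the torus with one coordinate in $[0,2\pi)$ for each row of $H$. Put $\phi_i=\xi^\top h_i$. For $\lambda\in[0,\infty)^n$, define
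$$F(\lambda)=-\log\mathbb E_\xi\exp\Big(-\sum_i\lambda_i(1-\cos\phi_i)\Big)\ge0.$$
Write $\langle\cdot\rangle$ for expectation under the density proportional to this exponential. Then
$$\partial_iF=\langle1-\cos\phi_i\rangle\in[0,2].$$
Put $\lambda_+=\theta(1-\theta)$. A Bernoulli($\theta$) characteristic function at $\phi$ has modulus at most $\exp(-\lambda_+(1-\cos\phi))$. Fourier inversion therefore gives
$$F(\lambda_+\mathbf 1)\le\log(1/\rho(H))\le3rL. \tag{7}$$
We also set
$$J=\lceil L^3\rceil,\qquad\lambda_-=4J/M,\qquad\tau=L^4/M.$$
For large $M$, these satisfy $\lambda_-\le\tau\le\lambda_+$.

*Step 2: Derivatives and leverages.* Let $\lambda$ be supported on a set $I$, with entries at most $\bar\lambda$. Let $\Pi$ be the orthogonal projection onto the row space of $H_I$. For $i\in I$, call $\ell_i=\Pi_{ii}$ the *leverage* of $i$ in $I$. We claim that
$$\partial_iF(\lambda)\ge\frac{\ell_i}{2(\bar\lambda+\ell_i)}. \tag{8}$$

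Choose a vector $v$ with $v^\top h_j=\Pi_{ij}$ for all $j\in I$, and put $Z=\sum_{j\in I}\lambda_j\Pi_{ij}\sin\phi_j$. Integration by parts in direction $v$ gives $\langle\partial_vf\rangle=\langle fZ\rangle$ for every smooth periodic $f$. Taking $f=\sin\phi_i$ and then $f=Z$, we obtain
$$\ell_i\langle\cos\phi_i\rangle=\langle Z\sin\phi_i\rangle,\qquad\langle Z^2\rangle=\sum_{j\in I}\lambda_j\Pi_{ij}^2\langle\cos\phi_j\rangle\le\bar\lambda\ell_i.$$
Write $g=\partial_iF$, so that $\langle\sin^2\phi_i\rangle\le2g$. The Cauchy–Schwarz inequality gives $\ell_i(1-g)^2\le2\bar\lambda g$. Since $(1-g)^2\ge1-2g$, (8) follows.

*Step 3: The rank term.* Start with $I=[n]$. While some index has leverage at least $\tau$ in $I$, delete it from $I$. Integrating (8) in that coordinate shows that each deletion lowers $F(\lambda_+\mathbf 1_I)$ by at least
$$\frac{\lambda_+\tau}{2(\lambda_++\tau)}\ge\frac\tau4.$$
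By (7), there are at most $12rL/\tau=12n/L^3$ deletions.

In the final set $I$, the leverages are below $\tau$ and sum to $\operatorname{rank}H_I$. Hence, for $u>0$,
$$\frac{d}{du}F(u\mathbf 1_I)\ge\frac{\operatorname{rank}H_I}{2(u+\tau)}.$$
Integrate from $\lambda_-$ to $\lambda_+$, and use $(\lambda_++\tau)/(\lambda_-+\tau)\ge\theta M/(4L^4)$. Also,
$$F(\lambda_-\mathbf 1)-F(\lambda_-\mathbf 1_I)\le2\lambda_-(n-|I|)=O(r).$$
Since $F$ is non-decreasing in each coordinate, we conclude that
$$F(\lambda_+\mathbf 1)\ge F(\lambda_-\mathbf 1)+\frac{\operatorname{rank}H_I}2\log\frac{\theta M}{4L^4}-O(r). \tag{9}$$

*Step 4: The entropy term.* Changing the signs of columns does not change $F$, so we may now take all $\chi_i=1$. By Fourier inversion,
$$e^{-F(\lambda_-\mathbf 1)}=P\Big(\sum_i(N_i-N_i')h_i=0\Big),$$
where the $N_i$ and $N_i'$ are independent Poisson variables of mean $\lambda_-/2$.

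The total $\sum_iN_i$ has mean $2Jr$, and is below $Jr$ with probability at most $e^{-Jr/4}$. Given this total, the positive summands have independent uniform indices. Therefore
$$e^{-F(\lambda_-\mathbf 1)}\le e^{-Jr/4}+e^{-D},\qquad e^{-D}\triangleq\max_uP\Big(\sum_{l=1}^{Jr}h_{i_l}=u\Big),$$
where the $i_l$ are independent and uniform on $[n]$. By (7), the first term is at most half of the left side for large $M$. Thus
$$D\le F(\lambda_-\mathbf 1)+\log2=O(rL). \tag{10}$$

Let $\pi$ be the law of $(i_1,\dots,i_{Jr})$ conditioned on the sum taking its most likely value. Its relative entropy with respect to the uniform law is $D$. Divide the indices into $J$ blocks of length $r$, and put $Y=\sum_{l\le r}h_{i_l}$.

Under $\pi$, the variable $Y$ is a function of the first block, and also of the remaining blocks. Its entropy is therefore at most the mutual information between these two parts. That mutual information is at most $D$, because the uniform law is a product measure. So $\mathrm{Ent}_\pi(Y)\le D$.

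Relative entropy with respect to a product measure is superadditive over blocks. By symmetry, the first block has relative entropy at most $D/J$. By Lemma 7, it can be coupled with $r$ independent uniform indices so that the expected number of disagreements is at most $\sqrt{rD/(2J)}=O(r/L)$.

Replace any repetitions among these independent indices by fresh uniformly chosen indices. This produces a uniform $r$-subset $E$, with at most $r^2/n$ further changes on average. Hence the integer vector $\Gamma=\mathbf 1_E-\sum_{l\le r}e_{i_l}$ has $\mathbb E\|\Gamma\|_1=O(r/L)$.

Compare the law of $\Gamma$ with the law on $\mathbb Z^n$ proportional to $M^{-\|x\|_1}$. Gibbs' inequality gives
$$\mathrm{Ent}(\Gamma)\le L\,\mathbb E\|\Gamma\|_1+n\log\frac{M+1}{M-1}=O(r).$$
Since $\sum_{i\in E}h_i=Y+H\Gamma$, its entropy is at most $D+O(r)$. Combining this with (7), (9) and (10) proves the lemma. $\blacksquare$

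For a check matrix $C$, let $g_j=(B_j,C_j)\in\mathbb R^{n+m}$ be the full column of sample $j$. For $T\subseteq[p]$, put
$$V(C,T)=\mathrm{span}\{g_j:j\notin T\}.$$
Let $H(C,T)$ be an integer matrix with kernel $\{x\in\mathbb R^n:(x,0)\in V(C,T)\}$. Such a matrix exists because this subspace is rational. The value of $\rho$ depends only on the kernel.

**Lemma 5.** *Let $B$ be Bernoulli($\theta$) and $p/n\to\infty$. With probability $1-o(1)$, for all $m\le2n$, all $C\in\{0,1\}^{m\times p}$ and all $T$ with $|T|\le n$,*
$$\log_2\frac1{\rho(H(C,T))}\le\frac{(m+2)p}{p-4n}.$$

**Proof.** The space $V(C,T)$ is spanned by the columns in some set $S\subseteq[p]\setminus T$ with $|S|\le3n$. Fix $m,C,T,S$, and condition on the columns of $B$ in $S$. This determines $V=\mathrm{span}\{g_j:j\in S\}$ and its associated matrix $H$.

For $j\notin S\cup T$, the set $\{x:(x,C_j)\in V\}$ is empty or is a translate of $\ker H$. So the events $g_j\in V$ are independent, and each has probability at most $\rho(H)$. There are at least $p-4n$ of them. If $H$ violates the claimed bound, they all occur with probability at most $2^{-(m+2)p}$.

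For each $m$, there are at most $2^{mp}3^p$ triples $(C,T,S)$. The total failure probability is at most $(2n+1)(3/4)^p=o(1)$. $\blacksquare$

### Proof of Theorem 2

Fix a matrix $B$ satisfying Lemma 5, and a scheme meeting the weaker requirement in the theorem. We may assume that $\epsilon<1/2$ and
$$m\le m^*(n,r,\theta n)\le2r\log_2M\le2n.$$

Independently of the scheme, draw uniformly a tuple $T=(j_1,\dots,j_r)$ of distinct samples. Draw independently a uniform tuple $(i_1,\dots,i_r)$ of distinct pools, and put $E=\{i_1,\dots,i_r\}$. Write $V=V(C,T)$, $H=H(C,T)$ and $\chi_i=1-2B_{ij_r}$.

Call $t$ *good* if $g_{j_t}\in V$. Given the other entries of $T$, the sample $j_t$ is uniform among $p-r+1$ samples. At most $n+m$ of their columns lie outside the span of the others. Thus each $t$ is good with probability $1-o(1)$.

We test the scheme in two experiments. In both, the samples outside $T$ have independent loads uniform on $[1,R]$, and the observer is told $T$. In each experiment the decoder errs with probability at most $\epsilon$. There are finitely many pairs $(C,T)$, so limits in $R$ commute with averaging over them.

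*Experiment 1: One sample is misplaced repeatedly.* Give every sample in $T$ load $1$, and flip the entries $(i_t,j_r)$ for $t\in[r]$. By Lemma 8, as $R\to\infty$ the observer learns only the results modulo $V$. This amounts to learning
$$Y=\sum_{i\in E}\chi_ih_i.$$
Let $\epsilon_1(C,T)$ be the least error probability for guessing $E$ from $Y$. Then $\mathbb E\epsilon_1\le\epsilon$.

*Experiment 2: Different samples are misplaced.* Flip the entries $(i_t,j_t)$ for $t\in[r]$. Give $j_1,\dots,j_{r-1}$ independent loads uniform on $[1,R]$. Give $j_r$ an independent load $v$, with $\log v$ uniform on $[0,R']$. Tell the observer $i_1,\dots,i_{r-1}$, and also the load of each $j_t$ with $t<r$ not good. Put
$$U=\mathrm{span}\{h_{i_t}:t<r,\ t\text{ good}\}.$$

The actual columns that carry unknown large loads span
$$V+\mathrm{span}\{(e_{i_t},0):t<r,\ t\text{ good}\}.$$
Suppose that $r$ is good. By Lemma 8, as $R\to\infty$ the observer learns only $v\chi_{i_r}h_{i_r}$ modulo $U$.

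For fixed $a>0$, the laws of $v$ and $av$ are within total variation distance $|\log a|/R'$. Hence, as $R'\to\infty$, only the *ray* of $\chi_{i_r}h_{i_r}$ modulo $U$ remains visible. The ray of a vector is its set of positive multiples, and zero forms a ray of its own.

Let $\nu$ be the number of distinct rays among the vectors $\chi_ih_i$, $i\in[n]$, modulo $U$. The pool $i_r$ is uniform among $n-r+1$ candidates, so it can be guessed with probability at most $\nu/(n-r+1)$. Define
$$\epsilon_2(C,T)=1-\mathbb E[\nu\mid C,T]/n\in[0,1].$$
It follows that $\mathbb E\epsilon_2\le\epsilon+o(1)$.

*Choosing one design.* Let $r\epsilon_3(C,T)$ be the number of $t<r$ that are not good, so $\mathbb E\epsilon_3=o(1)$. Fix a pair $(C,T)$ with
$$\epsilon_1+\epsilon_2+\epsilon_3\le2\epsilon+o(1).$$
Lemma 5 gives $\rho(H)\ge e^{-3rL}$ for large $n$. Let $I$ be the set from Lemma 4. It does not depend on $i_1,\dots,i_r$, and $|I|=(1-o(1))n$.

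*Entropy.* Fano's inequality and $\binom nr\ge M^r$ give
$$\mathrm{Ent}(Y)\ge(1-\epsilon_1)rL-\log2. \tag{11}$$

*Rank.* At most $n-\nu+1$ columns of $H$ lie in $U$. For a good $t<r$, let $U_t\subseteq U$ be the span of the $h_{i_{t'}}$ with $t'<t$ good. Given the earlier pools, $i_t$ is uniform on at least $n-r$ values. Thus
$$P(h_{i_t}\in U_t)\le\frac{\epsilon_2n+1}{n-r}=\epsilon_2+o(1).$$
Also $P(i_t\notin I)=o(1)$.

Let $Z_I$ be the column space of $H_I$. The vectors $h_{i_t}$ with $t<r$ good, $i_t\in I$ and $h_{i_t}\notin U_t$ are independent and lie in $Z_I\cap U$. Therefore
$$\mathbb E\dim(Z_I\cap U)\ge(1-\epsilon_2-o(1))(r-1-\epsilon_3r).$$

A space of dimension at most one contains at most three rays. So the image of $Z_I$ modulo $U$ has dimension at least two unless $\nu\le n-|I|+3$. By Markov's inequality applied to $n-\nu$, this exception has probability at most $\epsilon_2+o(1)$.

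The dimensions of $Z_I\cap U$ and of this image add up to $\operatorname{rank}H_I$. Taking expectations,
$$\operatorname{rank}H_I\ge(1-\epsilon_2-\epsilon_3-o(1))(r+1). \tag{12}$$

Substitute (11) and (12) into Lemma 4, and apply Lemma 5:
$$(1+o(1))(m+2)\log2\ge(1-2\epsilon-o(1))\Big[rL+\frac{r+1}2\log\frac{\theta M}{4L^4}\Big]-O(r).$$
Since $r\log L=o(rL)$, the theorem follows. $\blacksquare$

### Proof of Corollary 1

By Chernoff's bound, with probability at least $1-1/p$ every column of $B$ has at most
$$d=\min\{n,\lceil6\theta n+2\log_2p\rceil\}$$
ones. For this $d$, we have $m^*(n,r,d)=m^*(n,r,\theta n)+O(r\log\log p)$. Apply Theorem 1 with $\epsilon$ tending to zero sufficiently slowly. Theorem 2 gives the matching lower bound. $\blacksquare$

## Appendix D: Proofs of Theorems on Zero-Error and Noisy Schemes

### Proof of Theorem 3

**Result (1):** Choose a prime $q\in[n,2n]$ and independent uniform signs $\chi_i$. For $0\le l<2r$, take the row with entries $\chi_i(i^l\bmod q)$, $i\in[n]$. Any $2r$ columns of the resulting matrix have a non-zero Vandermonde determinant modulo $q$. They are therefore independent over $\mathbb R$, and these $2r$ rows determine every $r$-sparse vector.

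The entries are bounded by $Q=1$ in row $0$, and by $Q=2n$ in the other rows. By Hoeffding's inequality and a union bound, some choice of signs gives $|aB_j|\le3Q\sqrt{d\log p}$ for every row $a$ and every $j$. The number of digit pools is then at most
$$(2r-1)\log_2n+r\log_2d+O(r\log\log p).$$
Protect them by Lemma 3, with $\zeta$ tending to zero slowly.

**Result (2):** We may assume $m\le2r\log_2M$. Let $H=H(C,\emptyset)$.

Suppose that a non-zero $x\in\ker H$ has $\|x\|_0\le2r$. Write $x=\delta_1-\delta_2$ with both vectors $r$-sparse, and choose $\beta$ with $B\beta=x$ and $C\beta=0$. The pairs $(0,\delta_1)$ and $(\beta,\delta_2)$ produce the same results, which a zero-error scheme does not permit.

Hence any $2r$ columns of $H$ are independent. In Lemma 4, the entropy is then $\log\binom nr$ and $\operatorname{rank}H_I\ge2r$. Combine this with Lemma 5. $\blacksquare$

### Proof of Theorem 4

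**Result (1):** Use $N$ independent tables, where $N$ is odd and $16\log n\le N\le16\log n+2$. In each table, give every pool an independent uniform sign and an independent uniform bucket among $k$. Each bucket defines a row with entries in $\{0,\pm1\}$. Add its digit pools, with $y=10\sqrt{1+n/k}\,\log p$.

This uses at most $K_0k\log^2p$ pools for an absolute constant $K_0$. Take $k=\lfloor m/(K_0\log^2p)\rfloor$, which is at least $16r$ if $K$ is large. By Lemma 1, all ranges are respected with probability at least $1-1/n$.

In each table, multiply the value (3) of the bucket containing $i$ by the sign of $i$. Let $\hat\delta_i$ be the median of these $N$ numbers.

With probability at least $1-2/n$, we have $\|\eta\|_\infty\le2\sigma\sqrt{\log n}$. Condition on such an $\eta$, and fix $i$ and a table. With probability at least $1-2r/k\ge7/8$, the bucket of $i$ contains no other wrong pool and has no wrong digit pool. In that case, the table gives $\delta_i^*+\eta_i$ plus the signed noise of the other pools in the bucket and of its digit pools.

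This last noise term has second moment at most
$$4\sigma^2(n/k)\log n+64\sigma^2y^2=O\big(\sigma^2(n/m)\log^4p\big).$$
For large $K$, it exceeds $\Delta/2$ in magnitude with probability at most $1/8$, and $|\eta_i|\le\Delta/2$.

Thus each table is exceptional with probability at most $1/4$, independently given $\eta$. By Hoeffding's inequality, at least half of the tables are exceptional with probability at most $e^{-N/8}\le n^{-2}$. A union bound over $i$ completes the proof.

**Result (2):** Take $\delta'=0$. Let $\Pi$ be the orthogonal projection onto the complement of $V(C,\emptyset)$. Since $B$ has rank $n$, the trace of $\Pi$ is at most $m$. So some $i\in[n]$ has $\mathbb E\Pi_{ii}\le m/n$.

Give the samples independent loads uniform on $[1,R]$, and let $R\to\infty$. By Lemma 8, only $\Pi(z,z')$ remains informative. Given $C$, its two possible laws are Gaussian, with means at distance $\sigma\sqrt{n\Pi_{ii}/m}$. Their total variation distance is at most $\frac12\sqrt{n\Pi_{ii}/m}$, whose average is at most $1/2$. The two error probabilities therefore sum to at least $1/2$. $\blacksquare$

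## Appendix E: Auxiliary Lemmas

**Lemma 6 (Katznelson [21]).** *For fixed $N\ge2$ and all $Q\ge2$, the number of singular $N\times N$ integer matrices with entries in $[-Q,Q]$ is $O_N(Q^{N^2-N}\log Q)$.*

**Lemma 7 (Marton [22]).** *Let $\mu$ be a product law on $[n]^r$, and let $\pi$ have relative entropy $D$ with respect to $\mu$. There is a coupling of $\pi$ and $\mu$ with expected Hamming distance at most $\sqrt{rD/2}$.*

**Lemma 8.** *Let $U=\mathrm{span}\{u_1,\dots,u_N\}$ and $\xi_R=\sum_la_lu_l$, where the $a_l$ are independent and uniform on $[1,R]$. Let $(\Theta,X)$ be independent of $\xi_R$, with $\Theta$ taking finitely many values. As $R\to\infty$, the least error probability for guessing $\Theta$ from $X+\xi_R$ tends to that for guessing $\Theta$ from $X$ modulo $U$.*

**Proof.** Let $X'$ be the orthogonal projection of $X$ onto $U^\perp$, and write $X-X'=\sum_lc_lu_l$. Given $(\Theta,X)$, the laws of $X+\xi_R$ and $X'+\xi_R$ are within total variation distance $\sum_l|c_l|/(R-1)$. By dominated convergence, the distance between their joint laws with $\Theta$ tends to zero. Finally, $X'+\xi_R$ carries exactly the same information about $\Theta$ as $X'$ does. $\blacksquare$
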